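\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}

\begin{document}
\title{\bf Limits of improved Neymanian analysis for the full vector of effects in $2^K$ factorial designs with binary outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With binary outcomes, the marginal distributions of the potential outcomes can be used to reduce the Neymanian variance of a single factorial effect. We ask whether they can reduce, in the semidefinite order, the Neymanian covariance matrix of all effects of a design with $J=2^K$ treatment combinations. For success probabilities in $[\epsilon,1-\epsilon]$, with $0<\epsilon\le1/4$ fixed and $K\to\infty$, the smallest population that permits any reduction has $J^{(1/2+o(1))J}$ units. The largest relative reduction over all balanced experiments is $J^{-(1+o(1))J}$. We also give a non-asymptotic condition. It shows, for example, that no reduction exists in a $2^5$ design with fewer than $32768$ units and success probabilities in $[1/4,3/4]$.
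\end{abstract}

\section{Introduction}

Factorial designs \citep{Fisher1935} allow one experiment to address many questions, and in biomedical and behavioral applications their outcomes are often binary. Investigators rarely stop at a single effect. They test several effects jointly, or select a comparison of treatment combinations after seeing the data. Wald-type procedures for these tasks take the covariance matrix of the estimated effects as their input.

Under the potential outcomes framework \citep{Neyman1923,Rubin1974}, which \citet{Dasgupta2015} developed for $2^K$ designs, this matrix is a difference of two terms. The first depends only on the marginal distributions of the potential outcomes. The second is proportional to the covariance matrix of the individual effects, and depends on outcomes that are never observed together. Neymanian inference drops the second term and is therefore conservative.

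Partial identification recovers some of the dropped term from the marginal distributions. For two treatments, see \citet{Robins1988}, \citet{Aronow2014} and \citet{Ding2016}. For binary outcomes, \citet{Lu2017} treated $2^2$ designs, and \citet{Lu2018} gave a correction for each effect of a general $2^K$ design. \citet{Gao2024} expressed the sharp bound for any one quadratic objective as a multi-marginal transport problem. In a different direction, \citet{Harshaw2026} characterized the admissible variance bounds among quadratic forms, a class that excludes Lu's correction. Bounds obtained one contrast at a time need not fit together into a matrix. We know of no published result on whether Lu's improvement extends to the covariance matrix of all effects.

In this paper we determine how far it extends. Let there be $J=2^K$ treatment combinations and $N$ units, and let all success probabilities lie in $[\epsilon,1-\epsilon]$. For $K$ large in terms of $\epsilon$, we show that no nonzero positive semidefinite correction is valid when $N\le(J/K^4)^{J/2}$, even if the marginal distributions are known exactly. For arbitrary $N$, every valid correction has norm at most $(J/K^4)^{-J}$. On the same scale, Lu's correction for one effect can be of order $J^{-2}$. An explicit example shows that both of our bounds have the correct leading exponent when $\epsilon\le1/4$.

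Our main construction adapts the one that \citet{Hastad1994} introduced for threshold gates, and that \citet{Alon1997} used to obtain $m\times m$ binary matrices whose inverses have entries of size $m^{(1/2+o(1))m}$. Such matrices give very flat simplices in the unit cube \citep{Ziegler2000}. We need more than their existence. The potential outcomes must have \emph{arbitrary prescribed} margins, they must be flat in a prescribed direction, and below the threshold on $N$ they must be exactly degenerate.

Section~\ref{sec:review} reviews Neymanian inference and defines corrections. Section~\ref{sec:theory} proves the non-asymptotic condition, the two asymptotic bounds and the matching example. Section~\ref{sec:conclusion} discusses their scope.

\section{Neymanian inference for all factorial effects}
\label{sec:review}

\subsection{Potential outcomes and factorial effects}

We call the treatment combinations $\bm z_1,\ldots,\bm z_J$ \emph{arms}. Unit $i$ has potential outcomes $\bm Y_i=\{Y_i(\bm z_1),\ldots,Y_i(\bm z_J)\}'\in\{0,1\}^J$. The \emph{margins} are $N$ and the counts $N_j=\sum_iY_i(\bm z_j)$. Write $p_j=N_j/N$ and $\bm p=(p_1,\ldots,p_J)'$. Given the margins, a \emph{table} is any $N\times J$ binary matrix with column sums $N_1,\ldots,N_J$. Its rows are a possible set of potential outcomes.

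Let $\bm H=(\bm h_1,\ldots,\bm h_{J-1})$ be the usual $\pm1$ model matrix without its constant column. We use only that $\bm H'\bm H=J\bm I$ and $\bm H'\bm 1=\bm 0$. The individual and population factorial effects are
\[
\bm\tau_i=\frac2J\bm H'\bm Y_i,\qquad \bar{\bm\tau}=\frac2J\bm H'\bm p .
\]

\subsection{The Neymanian covariance matrix and its corrections}

Assign $n_j\ge2$ units to arm $j$ by complete randomization, so that $N\ge2J$. Replacing $\bm p$ by the observed proportions gives an unbiased estimator of $\bar{\bm\tau}$. Its covariance matrix is $\bm V_{\rm Ney}-\bm S/N$ \citep{Dasgupta2015,Li2017}, where
\[
\bm V_{\rm Ney}=\frac4{J^2}\bm H'\,\mathrm{diag}\left\{\frac{Np_j(1-p_j)}{(N-1)n_j}\right\}\bm H,
\qquad
\bm S=\frac1{N-1}\sum_{i=1}^N(\bm\tau_i-\bar{\bm\tau})(\bm\tau_i-\bar{\bm\tau})'.
\]
\citet{Lu2018} bounded the diagonal entries of $\bm S$:
\begin{equation}\label{eq:lu}
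S_{ll}\ge\frac N{N-1}\max\{2^{-(K-1)}|\bar\tau_l|-\bar\tau_l^2,\,0\}.
\end{equation}

Given the margins, a \emph{correction} is a symmetric matrix $\bm M$ such that $\bm 0\preceq\bm M\preceq\bm S$ for every table, where $\preceq$ is the semidefinite order. Equivalently, for every linear combination of effects, $\bm V_{\rm Ney}-\bm M/N$ is conservative and no larger than $\bm V_{\rm Ney}$. We allow $\bm M$ to depend on the margins in any way. The \emph{gain} of the margins is
\[
G=\max\{\lambda_{\max}(\bm M):\bm M\text{ is a correction}\}.
\]
Call the margins \emph{$\epsilon$-interior} if $\epsilon\le p_j\le1-\epsilon$ for all $j$. In a balanced design with such margins, the eigenvalues of $N\bm V_{\rm Ney}$ lie in $[2\epsilon,2]$. Up to constants, $G$ is then the largest relative variance reduction that a correction achieves for any linear combination.

A \emph{contrast} is a vector $\bm c\in\mathbb R^J$ with $\bm c'\bm1=0$. Let $S^2(\bm c)=(N-1)^{-1}\sum_i(\bm c'\bm Y_i-\bm c'\bm p)^2$. Call a contrast $\bm v$ \emph{feasible} if
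\begin{equation}\label{eq:feasible}
(\bm c'\bm v)^2\le S^2(\bm c)\quad\text{for every contrast $\bm c$ and every table.}
\end{equation}

\begin{lemma}\label{lem:rank}
$G=(4/J)\max\{\|\bm v\|^2:\bm v\text{ is feasible}\}$.
\end{lemma}

\begin{proof}
The leading term in the spectral decomposition of a correction is again a correction, so it suffices to consider $\bm M=\bm u\bm u'$. The maps $\bm a\mapsto\bm c=(2/J)\bm H\bm a$ and $\bm u\mapsto\bm v=\bm H\bm u/2$ are bijections from $\mathbb R^{J-1}$ to the contrasts. They satisfy $\bm a'\bm S\bm a=S^2(\bm c)$, $\bm a'\bm u=\bm c'\bm v$ and $\|\bm u\|^2=4\|\bm v\|^2/J$.
\end{proof}

\section{The limits of improvement}
\label{sec:theory}

\subsection{A non-asymptotic condition}

To prove that $G=0$ it suffices to find, for each contrast $\bm v\ne\bm0$, a table in which some contrast $\bm c$ with $\bm c'\bm v\ne0$ is strictly additive, that is, $S^2(\bm c)=0$. We first do so using tables with few distinct rows.

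\begin{lemma}\label{lem:groups}
Let $a\ge1$ be an integer with $2^{a+1}\le N$. The units can be divided into $r=2a+\lfloor N/2^a\rfloor$ groups with the following property. Suppose that real numbers $x_g$, one for each group, sum to zero and are not all zero. Then, for every integer $N'\in[2^a,N-2^a]$, there are two collections of groups, each containing $N'$ units in total, over which the $x_g$ have different sums.
\end{lemma}

\begin{proof}
Let group $0$ be a single unit. In addition, form a pair of groups of each size $1,2,4,\ldots,2^{a-1}$. Divide the other $N-2^{a+1}+1$ units into $\lfloor N/2^a\rfloor-1$ nonempty groups of size at most $2^a$.

Suppose that all collections with $N'$ units have the same sum. Consider a group $g\ne0$ of size $w$. Let $P$ consist of group $0$ and one paired group for each power of two in the binary expansion of $w-1$. Outside $P\cup\{g\}$ there remains a group of each size $1,2,\ldots,2^{a-1}$, and no group is larger than $2^a$. Unions of the remaining groups therefore have every size from $0$ to $N-2w$, including $N'-w$. Adding either $g$ or $P$ to such a union shows that $x_g=\sum_{h\in P}x_h$. Induction on $w$ gives $x_g=wx_0$. Hence $0=\sum_gx_g=Nx_0$, and all $x_g$ vanish, a contradiction.
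\end{proof}

\begin{theorem}\label{thm:explicit}
Suppose that, for some integer $a\ge1$,
\[
2^a\le N_j\le N-2^a\quad(j=1,\ldots,J),\qquad N<(J-2a)2^a .
\]
Then $G=0$. In particular, $G=0$ for all $(1/4)$-interior margins with $8\le N<2^{J/2-1}$.
\end{theorem}

\begin{proof}
Take the groups of Lemma~\ref{lem:groups}; the hypothesis gives $r<J$. Suppose that $\bm v\ne\bm0$ is feasible. Column $j$ of our table will be the indicator of a collection $P_j$ of groups containing $N_j$ units. Define the affine spaces
\[
E_j=\Big\{(\bm x,t)\in\mathbb R^r\times\mathbb R:\ \sum_gx_g=0,\quad t+\sum_{g\in P_h}x_g=v_h\ \text{ for all }h\le j\Big\},
\]
so that $\dim E_0=r$. Choose $P_1,\ldots,P_J$ in order. If $E_{j-1}$ has a point with $\bm x\ne\bm0$, use Lemma~\ref{lem:groups} to choose $P_j$ so that this point is not in $E_j$. Otherwise choose any collection with $N_j$ units.

Let $\bm y_g$ be the common row of group $g$ in the resulting table. A vector orthogonal to $\bm1$ and to all $\bm y_g-\bm y_{g'}$ is a strictly additive contrast, so it is orthogonal to $\bm v$ by \eqref{eq:feasible}. Therefore $\bm v=t\bm1+\sum_gx_g\bm y_g$ for some $(\bm x,t)$ with $\sum_gx_g=0$. Here $\bm x\ne\bm0$, because $\bm v$ is a nonzero contrast. This point lies in every $E_j$, so the dimension fell at each of the $J$ steps without the space becoming empty. Thus $J\le r$, a contradiction.

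For the last assertion take $a=\lfloor\log_2(N/4)\rfloor$. Then $N<8\cdot2^a$ and $J-2a\ge8$.
\end{proof}

\begin{example}
Let $K=5$, $N=3200$, $p_1=3/4$ and $p_2=\cdots=p_{32}=1/2$. Every effect has $|\bar\tau_l|=1/64$, so the bound \eqref{eq:lu} is positive for all $31$ effects. Nevertheless, the only correction is $\bm M=\bm0$, because $N<2^{15}$. For $K=6$, taking $a=\lfloor\log_2(N/10)\rfloor$ shows that $G=0$ whenever all $p_j\in[0.1,0.9]$ and $N\le8\times10^7$.
\end{example}

\subsection{Constructing nearly additive tables}
\label{sec:construct}

Theorem~\ref{thm:explicit} covers population sizes exponential in $J$. The true threshold is larger, and to reach it we build tables a few columns at a time. In this subsection and the next, the margins are $\epsilon$-interior and $K$ is sufficiently large in terms of $\epsilon$ alone.

Write $X_j$ for column $j$, viewed as the function $i\mapsto Y_i(\bm z_j)$. A \emph{partial table} specifies binary columns, with the correct sums, for some arms. These arms are \emph{filled} and the others are \emph{free}. Every partial table can be completed to a table.

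A \emph{form} is a formal expression $f=c_0+\sum_jc_jX_j$, where $c_0$ is an integer and $\bm c$ is an integer contrast. Its mean $\bar f=c_0+\bm c'\bm p$ is a multiple of $1/N$ that does not depend on the table. Once the arms it involves are filled, $f$ is also an integer-valued function on the units. A form is \emph{bounded} if $|f|\le1$ on all units in every completion of the current partial table. For example, $X_j-X_1$ is always bounded.

The \emph{range} of a function is its maximum minus its minimum. An integer-valued function with range at most one and integer mean is constant.

We use the following standard consequence of the integrality of network flows \citep{Baranyai1975}. Each entry of a real matrix can be replaced by its floor or ceiling so that each row sum and each column sum is also replaced by its floor or ceiling. Let $b=2\lceil2/\epsilon\rceil$.

\begin{lemma}\label{lem:level}
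For any integer $T\ge1$ and any $bT$ free arms, there is a form $D=\sum_jd_jX_j$ in these arms, with $\sum_j|d_j|\le b2^T$, that has the following property. For every integer-valued function $F$ on the units with range less than $2^{T+1}$, these arms can be filled so that $F+D$ has range at most one.
\end{lemma}

\begin{proof}
First take $b$ arms with signs $\sigma_j=\pm1$, half of each kind, and a function $F_1$ with values in $\{0,1,2,3\}$. Put
\[
x_{ij}=\sigma_jp_j-\{F_1(i)-\bar F_1\}/b .
\]
Then $\sigma_jx_{ij}\in[0,1]$, column $j$ sums to $\sigma_jN_j$, and row $i$ sums to $\theta-F_1(i)$ for a constant $\theta$. Round this matrix and multiply column $j$ by $\sigma_j$. This fills the $b$ arms so that $F_1+\sum_j\sigma_jX_j$ takes values in $\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$.

Now let $F$ have range less than $2^{t+1}$, where $t\ge1$. Write $F-\min F=2^{t-1}F_1+F_0$ with $F_1\in\{0,1,2,3\}$ and $0\le F_0<2^{t-1}$. By the previous paragraph, we can make the range of $F+2^{t-1}\sum_j\sigma_jX_j$ less than $2^t$. Apply this for $t=T,\ldots,1$, with new arms each time. The resulting coefficients do not depend on $F$.
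\end{proof}

We now fix the parameters
\[
m=2^k\ \text{ with }\ \frac J{2K^3}<m\le\frac J{K^3},\qquad
\kappa=\frac\epsilon{20},\qquad\eta=\frac\kappa{m^2},\qquad\delta=m^{-2m}.
\]
List the nonempty subsets of $\{1,\ldots,k\}$ as $\alpha_1,\ldots,\alpha_{m-1}$. Those with at most five elements come first, in order of size. The others, $\alpha_q,\ldots,\alpha_{m-1}$, follow in increasing order of $\sum_{s\in\alpha}2^s$. Every set precedes its proper supersets. For $t\ge q$ let $\lambda_t=2^{|\alpha_t|-4}$, so that $4\le\lambda_t\le m/16$, and put $L=\prod_{t=q}^{m-2}\lambda_t$. The sum of $|\alpha|-4$ over all subsets is $m(k/2-4)$, so
\begin{equation}\label{eq:L}
\log_2L\ge m(k/2-4)-\binom k5-k\ge m(k/2-5).
\end{equation}
The next lemma is a variant of the parity construction of \citet{Hastad1994} and \citet{Alon1997}.

\begin{lemma}\label{lem:parity}
There are $\{0,1\}$-valued functions $g_1,\ldots,g_{m-1}$ of $\beta\subseteq\{1,\ldots,k\}$ such that $g_t(\beta)=0$ whenever $\beta\supseteq\alpha_t$, and
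\[
g_t(\beta)=\sum_{r<t}\gamma_{tr}1_{\{\beta\supseteq\alpha_r\}}
\]
with integer coefficients. These satisfy $\gamma_{tr}=0$ for $t\le q$, and $|\gamma_{tr}|\le|\gamma_{t,t-1}|=4\lambda_{t-1}$ for $t>q$.
\end{lemma}

\begin{proof}
Let $g_t=0$ for $t\le q$. For $t>q$, either $\alpha_{t-1}$ and $\alpha_t$ have the same largest element, or they are $\{1,\ldots,s\}$ and $\{1,\ldots,5,s+1\}$ for some $s$. In both cases they share an element $s_t$. With $y_s=1_{\{s\in\beta\}}$, set
\[
g_t(\beta)=\frac{1-y_{s_t}}2\Big\{1-\prod_{s\in\alpha_{t-1}\setminus\{s_t\}}(1-2y_s)\Big\}.
\]
This function is binary and vanishes when $s_t\in\beta$. Its expansion involves only monomials indexed by nonempty subsets of $\alpha_{t-1}$. Their coefficients are integers of absolute value at most $2^{|\alpha_{t-1}|-2}$, with equality for $\alpha_{t-1}$ itself.
\end{proof}

To use Lemma~\ref{lem:parity} with prescribed margins, we must make the coefficients of certain forms grow while their means stay small. We keep a supply of forms whose means can be subtracted for this purpose.

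A \emph{signed indicator} is a function on the units with values in $\{0,1\}$ or with values in $\{0,-1\}$. The \emph{bins} are the $4k+4$ intervals $\pm(2^{s-1}\eta,2^s\eta]$, $1\le s\le2k+2$. They cover $\{x:\eta<|x|\le4\kappa\}$. Fix a set $\cJ$ of \emph{working arms} that contains arm $1$. A \emph{state} consists of:
\begin{enumerate}
\item a partial table whose filled arms belong to $\cJ$;
\item a list $\cF$ of bounded forms, made up of $X_j-X_1$ for all $j\in\cJ$ and of additional forms that involve only filled arms, with no more additional forms than filled arms;
\item a \emph{ruler} $\cR\subseteq\cF$, whose members involve only filled arms, are signed indicators with disjoint supports, and have their means in distinct bins.
\end{enumerate}
The initial state has no filled arms, no additional forms and an empty ruler. In any state $|\cF|\le2J$, and the supports of the ruler cover at most a fraction $16\kappa$ of the units.

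A number $x$ with $|x|\le4\kappa$ can be \emph{reduced} as follows. As long as $x$ lies in the same bin as $\bar R$ for some $R\in\cR$, replace $x$ by $x-\bar R$. Each step moves $x$ to a bin with smaller $s$ or into $[-\eta,\eta]$, so each $R$ is used at most once. The final value lies in $[-\eta,\eta]$ or in an unoccupied bin.

A \emph{score} is an additive map from the forms to $\mathbb R/\mathbb Z$ that vanishes on constants. We write $\nu(f)\in(-1/2,1/2]$ for the representative of the score of $f$. The next lemma either extends the ruler or produces bounded forms with much larger scores.

\begin{lemma}\label{lem:round}
Consider a state with at least $J/K^2$ free working arms, and a score for which $\mu=\max_{f\in\cF}|\nu(f)|$ satisfies $0<\mu\le\delta$. By filling at most $m+K^2$ arms, we can pass to a new state in one of two ways:
\begin{enumerate}
\item[(i)] one form is added to both $\cR$ and $\cF$;
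\item[(ii)] $\cR$ is unchanged, and forms $U_q,\ldots,U_{m-1}$ are added to $\cF$ with
\begin{equation}\label{eq:growth}
|\nu(U_q)|\ge J^3\mu,\qquad|\nu(U_{t+1})|\ge\lambda_t|\nu(U_t)|\quad(q\le t\le m-2),\qquad|\nu(U_{m-1})|\le\tfrac14 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a signed indicator with small mean and large score.}
Choose $F\in\pm\cF$ with $\nu(F)=\mu$. It involves at most two free arms, which we fill arbitrarily. Let $Q=\lceil1/\kappa\rceil$. Apply Lemma~\ref{lem:level} with $T=5K$ to $Q+1$ disjoint sets of free working arms, and label the resulting forms so that $\nu(D_0)\le\cdots\le\nu(D_Q)$. Writing each as $\sum_jd_j(X_j-X_1)$ shows that $|\nu(D_s)|\le bJ^5\mu$.

Two of the $Q+1$ numbers $sJ^4\bar F+\bar D_s$ are within $\kappa$ of each other modulo one. Hence, for some $s>s'$ and some integer $c_0$, the form
\[
A=c_0+(s-s')J^4F+D_s-D_{s'}
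\]
satisfies
\begin{equation}\label{eq:seed}
|\bar A|\le\kappa,\qquad J^4\mu\le\nu(A)\le J^6\mu .
\end{equation}
Choose a signed indicator $I$ with mean $\bar A$ whose support avoids those of the ruler. Fill the arms of $D_{s'}$ so that $D_{s'}$ has range at most one. The function $A-D_s-I$ then has range at most $2QJ^4+2<2^{T+1}$, so we can fill the arms of $D_s$ to give $A-I$ range at most one. Its mean is zero, and therefore $A=I$. We have filled at most $2+10bK\le K^2$ arms.

\emph{Step 2: the forms.}
At least $Km-K^2\ge Qm$ working arms remain free. Among them choose $j_0,\ldots,j_{m-1}$ whose probabilities $p_j$ differ by at most $\kappa$. For $t=1,\ldots,m-1$ in turn, define
\begin{equation}\label{eq:U}
U_t=X_{j_t}-X_{j_0}-1_{\{t=q\}}A-\sum_{r<t}\gamma_{tr}U_r-\sum_{R\in\cR_t}R,
\end{equation}
where $\cR_t\subseteq\cR$ is chosen as follows. Provided that $|\bar U_r|\le\eta$ for all $r<t$, the right side without its last sum has mean at most $2\kappa+m^2\eta=3\kappa$ in absolute value. Let $\cR_t$ consist of the forms used in reducing this mean. If $|\bar U_t|\le\eta$, continue. Otherwise $\bar U_t$ lies in an unoccupied bin, and we stop and set $t^*=t$. If we never stop, set $t^*=m$.

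\emph{Step 3: the columns.}
Put $u_t=\bar U_t$ for $t<t^*$ and $u_t=0$ for $t\ge t^*$. For nonempty $\beta$ let
\[
w_\beta=\sum_{t:\,\alpha_t\supseteq\beta}(-1)^{|\alpha_t|-|\beta|}u_t .
\]
These numbers are multiples of $1/N$ with $\sum_\beta|w_\beta|\le m^2\eta=\kappa$. By M\"obius inversion, $\sum_{\beta\supseteq\alpha_t}w_\beta=u_t$.

Choose signed indicators $I_\beta$ with means $w_\beta$. If $t^*<m$, also choose a signed indicator $I^*$ with mean $\bar U_{t^*}$. We can make the supports of these functions, of $A$ and of the ruler pairwise disjoint. Indeed, the ruler and $I^*$ occupy distinct bins, so all the supports together need at most a fraction $16\kappa+2\kappa<\epsilon$ of the units. For the same reason, we can fill arm $j_0$ so that $X_{j_0}=0$ wherever one of these signed indicators equals $1$, and $X_{j_0}=1$ wherever one equals $-1$.

Let $\tilde U_t=\sum_{\beta\supseteq\alpha_t}I_\beta$ for $t<t^*$, and let $\tilde U_{t^*}=I^*$ if $t^*<m$. For $1\le t\le\min(t^*,m-1)$, set
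\begin{equation}\label{eq:column}
X_{j_t}=X_{j_0}+\tilde U_t+\sum_\beta g_t(\beta)I_\beta+1_{\{t=q\}}A+\sum_{R\in\cR_t}R .
\end{equation}
By Lemma~\ref{lem:parity}, each of the disjointly supported signed indicators enters \eqref{eq:column} with coefficient $0$ or $1$. Hence $X_{j_t}$ is binary. The same lemma gives $\sum_\beta g_t(\beta)I_\beta=\sum_{r<t}\gamma_{tr}\tilde U_r$. Since $\tilde U_r$ has mean $\bar U_r$ for $r\le t$, comparison with \eqref{eq:U} shows that $X_{j_t}$ has mean $p_{j_t}$, as required.

The same comparison shows by induction that $U_t=\tilde U_t$ on every unit. Thus each $U_t$ is bounded. If $t^*<m$, adding $U_{t^*}$ to $\cR$ and $\cF$ gives (i).

\emph{Step 4: the scores.}
Suppose that $t^*=m$. Let
\[
\xi_t=\nu(X_{j_t}-X_1)-\nu(X_{j_0}-X_1)-\sum_{R\in\cR_t}\nu(R),
\]
so that $|\xi_t|\le(4k+6)\mu$. Define real numbers recursively by
\[
\nu_t=\xi_t-1_{\{t=q\}}\nu(A)-\sum_{r<t}\gamma_{tr}\nu_r .
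\]
By \eqref{eq:U}, $\nu_t\equiv\nu(U_t)$ modulo one. For $t<q$ we have $\nu_t=\xi_t$. Together with \eqref{eq:seed}, this gives $|\nu_q|\le2J^6\mu$ and the case $t=q$ of
\begin{equation}\label{eq:induction}
|\nu_t|\ge J^3\mu,\qquad\sum_{r<t}|\nu_r|\le|\nu_t|/2 .
\end{equation}
If \eqref{eq:induction} holds at $t\le m-2$, then $|\xi_{t+1}|\le|\nu_t|$, and Lemma~\ref{lem:parity} yields
\[
\lambda_t|\nu_t|\le(2\lambda_t-1)|\nu_t|\le|\nu_{t+1}|\le(6\lambda_t+1)|\nu_t|\le m|\nu_t| .
\]
Because $\lambda_t\ge4$, \eqref{eq:induction} then holds at $t+1$. Finally, $|\nu_{m-1}|\le2J^6m^m\delta\le1/4$. Hence $\nu_t=\nu(U_t)$ for all $t$, which proves (ii).
\end{proof}

\subsection{The asymptotic bounds}

Call an application of Lemma~\ref{lem:round} a \emph{round}, and call it \emph{successful} in case (ii). At most $4k+4$ rounds are unsuccessful, because each of them occupies a new bin. Let $\rho=\lceil(1-1/K)J/m\rceil$. Starting from the initial state, the number of arms filled up to the $\rho$th success is at most
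\[
(\rho+4k+4)(m+K^2)=J-J/K+O(J/K^2).
\]
If $|\cJ|\ge J-J/(2K)$, there are therefore enough free working arms for $\rho$ successes. The score may change from round to round. By \eqref{eq:L},
\[
\log_2L^\rho\ge\frac J2(k-11)\ge\frac J2(K-3\log_2K-12),
\]
so for large $K$
\begin{equation}\label{eq:total}
L^\rho\ge3(J/K^4)^{J/2}.
\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1/2]$ there is a $K_0$ such that, for all $K\ge K_0$ and all $\epsilon$-interior margins:
\begin{enumerate}
\item[(a)] $G\le(J/K^4)^{-J}$, whatever the value of $N$;
\item[(b)] $G=0$ if $N\le(J/K^4)^{J/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bm v\ne\bm0$ be feasible. For a form $f=c_0+\sum_jc_jX_j$, write $v(f)=\bm c'\bm v$.

(a) Let all arms be working arms. Initially $\max_{f\in\cF}|v(f)|$ equals $\mu_0=\max_j|v_j-v_1|>0$. Since $\bm v$ is a contrast, $\|\bm v\|^2\le\sum_j(v_j-v_1)^2\le J\mu_0^2$.

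In each round use the score $\theta v(f)$ modulo one, with $\theta>0$ so small that $\theta\max_{f\in\cF}|v(f)|\le\delta$. Since $\theta|v(U_{m-1})|\ge|\nu(U_{m-1})|$, \eqref{eq:growth} shows that a success multiplies $\max_{f\in\cF}|v(f)|$ by at least $L$. Other rounds do not decrease it. After $\rho$ successes there is a bounded form $f$ with $|v(f)|\ge L^\rho\mu_0$.

Complete the table. By \eqref{eq:feasible}, $v(f)^2\le N/(N-1)\le2$. Hence $4\|\bm v\|^2/J\le4\mu_0^2\le8L^{-2\rho}$, and (a) follows from Lemma~\ref{lem:rank} and \eqref{eq:total}.

(b) We derive a contradiction in four steps.

\emph{Step 1: reserving arms.}
Let $\Gamma$ be the subgroup of $\mathbb R/\mathbb Z$ generated by the differences $p_j-p_1$. It is cyclic of order at most $N$, and it contains the mean of every form modulo one. For each prime $\ell$ dividing $|\Gamma|$, select an arm $j$ with $p_j-p_1\notin\ell\Gamma$. The selected differences generate $\Gamma$. The number $\omega$ of these primes satisfies $\omega!\le N\le J^{J/2}$, so $\omega\le2J/3$. Also select arm $1$ and an arm with $v_j\ne v_1$.

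Put $T=5mk+2$ and reserve $bT$ unselected arms. This is possible because $bT\le J/(2K)$. Let $\cJ$ consist of all the other arms. In every state, the means of $\cF$ generate $\Gamma$, and $v(f)\ne0$ for some $f\in\cF$.

\emph{Step 2: removing small characters.}
A homomorphism $\chi:\Gamma\to\mathbb R/\mathbb Z$ defines the score $f\mapsto\chi(\bar f)$. If $\chi\ne0$, this score has $\mu>0$. Call a nonzero $\chi$ \emph{small} if $\mu\le\delta$. As long as a small $\chi$ exists, run a round with its score. We claim that this process ends with fewer than $\rho$ successes. Consider
\[
\mathcal B=\Big\{\sum_{f\in\cF}e_f\bar f\bmod1:\ e_f\in\{0,1,\ldots,m\}\Big\}\subseteq\Gamma .
\]
This set never shrinks. After a success, it contains the $L$ translates of its previous value by $\sum_{t=q}^{m-2}e_t\bar U_t$, where $e_t\in\{0,\ldots,\lambda_t-1\}$.

These translates are disjoint. By \eqref{eq:growth} and telescoping,
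\[
\sum_{r=q}^{t-1}(\lambda_r-1)|\nu(U_r)|\le|\nu(U_t)|-|\nu(U_q)|\qquad(q\le t\le m-1).
\]
For distinct vectors $(e_t)$ and $(e_t')$, apply this at the last index where they differ, and also at $t=m-1$. We obtain
\[
J^3\mu\le\Big|\sum_{t=q}^{m-2}(e_t-e_t')\nu(U_t)\Big|\le\frac14 .
\]
On the previous $\mathcal B$, any two values of $\chi$ differ modulo one by at most $2|\cF|m\mu\le4Jm\mu<J^3\mu$. So two different translates cannot meet. Each success thus multiplies $|\mathcal B|$ by at least $L$, while $|\mathcal B|\le N<L^\rho$ by \eqref{eq:total}. This proves the claim, and in the final state there is no small $\chi$.

\emph{Step 3: representing every mean.}
We use the standard Fourier estimate for a random walk on $\Gamma$. At each step, choose $f\in\cF$ uniformly, and add $\bar f$, $-\bar f$ or $0$ with probabilities $1/4$, $1/4$ and $1/2$. The Fourier coefficient of a step at $\chi\ne0$ is
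\[
\frac1{|\cF|}\sum_{f\in\cF}\cos^2\{\pi\chi(\bar f)\}\in[0,\,1-2\delta^2/J],
\]
because $\chi$ is not small and $\sin^2(\pi x)\ge4x^2$ for $|x|\le1/2$. After $\Lambda=m^{5m}$ steps, each such coefficient is at most $\exp(-2m^m/J)<1/N$. By Fourier inversion, every element of $\Gamma$ then has positive probability. Hence every element of $\Gamma$ is, modulo one, the mean of a sum of at most $\Lambda$ members of $\pm\cF$.

\emph{Step 4: two strictly additive contrasts.}
Fill the remaining working arms arbitrarily. Let $F\in\cF$ maximize $|v(F)|$, and let $D$ be the form of Lemma~\ref{lem:level} in the reserved arms. By Step 3 there are sums $E_+$ and $E_-$, each of at most $\Lambda$ members of $\pm\cF$, such that both
\[
f_\pm=\pm(\Lambda+1)F+E_\pm+D
\]
have integer means. The function $f_\pm-D$ has range at most $4\Lambda+2<8\Lambda=2^{T+1}$. By Lemma~\ref{lem:level}, one completion of the table makes $f_+$ constant, and another makes $f_-$ constant. Feasibility gives $v(f_+)=v(f_-)=0$. Subtracting,
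\[
2(\Lambda+1)|v(F)|=|v(E_+)-v(E_-)|\le2\Lambda|v(F)| .
\]
This contradicts $v(F)\ne0$. Hence only $\bm v=\bm0$ is feasible, and $G=0$.
\end{proof}

\subsection{A matching example}

The leading exponents in Theorem~\ref{thm:main} are attained when one success probability is slightly larger than all the others. We use Hadamard's bound for binary matrices: a $d\times d$ matrix with entries in $\{0,1\}$ has determinant at most $2^{-d}(d+1)^{(d+1)/2}$ in absolute value \citep[see][]{Ziegler2000}.

\begin{theorem}\label{thm:example}
Let $K\ge2$, $\Delta=4(J/4)^{J/2}$ and $N\ge2\Delta$. The margins
\[
N_1=\lfloor N/2\rfloor+\lfloor N/(2\Delta)\rfloor,\qquad N_2=\cdots=N_J=\lfloor N/2\rfloor
\]
are $(1/4)$-interior and have $G\ge(J/4)^{-J}/(100J)$.
\end{theorem}

\begin{proof}
Put $t=p_1-p_2$, so that $1/(4\Delta)\le t\le1/(2\Delta)\le1/8$. The margins are therefore $(1/4)$-interior. In any table, the vectors $\{Y_i(\bm z_j)-Y_i(\bm z_J)\}_{j<J}$ lie in $\mathcal Z=\{0,1\}^{J-1}\cup\{0,-1\}^{J-1}$ and have mean $t\bm e_1$, where $\bm e_1$ is the first coordinate vector. We show that every random vector $\bm Z$ in $\mathcal Z$ with this mean satisfies
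\begin{equation}\label{eq:lower}
\mathrm E(\bm a'\bm Z-ta_1)^2\ge t^2a_1^2\qquad(\bm a\in\mathbb R^{J-1}).
\end{equation}

The left side is linear in the distribution, so it suffices to consider the extreme distributions with mean $t\bm e_1$. Their supports are affinely independent. Extend such a support to an affine basis $\bm x_1,\ldots,\bm x_J\in\mathcal Z$, and let $w_r(s)$ be the barycentric coordinates of $s\bm e_1$. Then $w_r(t)=\Pr(\bm Z=\bm x_r)$. By Cramer's rule,
\[
w_r(s)=(A_r+B_rs)/C,
\]
with integers $A_r$, $B_r$ and $C>0$. Up to sign, $B_r$ is a $(J-1)\times(J-1)$ minor, containing the first row, of the matrix with columns $(1,\bm x_h')'$. Negate the columns of this minor that have negative entries. Its first row becomes a difference of two binary rows, and its other rows become binary. Hadamard's bound gives $|B_r|\le2^{2-J}J^{J/2}=\Delta$, and so $|B_r|t\le1/2$.

Since $A_r+B_rt\ge0$, either $A_r=0$ or $A_r\ge1$. In both cases $|B_r|t\le A_r+B_rt$, that is, $|w_r(t)-w_r(0)|\le w_r(t)$. Consequently
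\[
|ta_1|=\Big|\sum_r\{w_r(t)-w_r(0)\}(\bm a'\bm x_r-ta_1)\Big|\le\mathrm E|\bm a'\bm Z-ta_1|,
\]
which implies \eqref{eq:lower}.

For a contrast $\bm c$, take $\bm a=(c_1,\ldots,c_{J-1})'$ to obtain $S^2(\bm c)\ge t^2c_1^2$. Thus the contrast $\bm v=t(\bm e_1-\bm1/J)\in\mathbb R^J$ is feasible. Lemma~\ref{lem:rank} gives
\[
G\ge\frac{3t^2}J\ge\frac3{16J\Delta^2}\ge\frac{(J/4)^{-J}}{100J}.\qedhere
\]
\end{proof}

Since $K^4=J^{o(1)}$, Theorems~\ref{thm:main} and~\ref{thm:example} together give the following.

\begin{corollary}
Fix $\epsilon\in(0,1/4]$ and let $K\to\infty$. The smallest $N$ for which some $\epsilon$-interior margins admit a nonzero correction is $J^{(1/2+o(1))J}$. The supremum of $G$ over all $N$ and all $\epsilon$-interior margins is $J^{-(1+o(1))J}$. Both statements remain true if $N$ is restricted to multiples of $J$, as in balanced designs.
\end{corollary}

\section{Concluding remarks}
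\label{sec:conclusion}

Binary outcomes improve Neymanian inference for a factorial effect chosen in advance. For the covariance matrix of all effects, with interior margins and large $K$, an improvement requires a population doubly exponential in $K$, and it is then doubly exponentially small.

The scope of this conclusion is limited in three ways. First, Theorem~\ref{thm:main} is asymptotic and our proof gives a very large $K_0$, so Theorem~\ref{thm:explicit} is the relevant statement for designs of practical size. Second, some interior condition is necessary: if only one $p_j$ lies strictly between zero and one, the margins determine $\bm S$, which is then itself a correction. Third, our results concern matrix bounds that never exceed the Neymanian one. They do not exclude a bound that is smaller in some directions and larger in others, or a change in the critical value of a test.

Two questions remain. One is to close the gap between $(J/K^4)^{J/2}$ and $8(J/4)^{J/2}$ for the threshold on $N$. The other is to describe the gain for rare outcomes, where $\epsilon$ decreases with $J$.

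\end{document}
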